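# On the number of agents needed to identify an edge disconnection in a consensus network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many agents of a directed consensus network must be measured to identify a disconnected edge, from every non-consensus state. We consider disconnections that preserve strong connectedness, in networks where the full state identifies the edge. Parlangeli and Valcher proved that agents ensuring observability and discernibility also identify the edge, provided that no two faulty networks share a non-unit eigenvalue. We show that one shared eigenvalue can be allowed, but two cannot. For every $N\ge5$ we construct a network of $N$ agents, with at most two eigenvalues so shared, in which any single agent ensures observability and discernibility, while identification requires exactly $N-2$ agents. With unit weights, a fraction of the agents arbitrarily close to one can be required. On the other hand, for all but countably many coupling strengths, observability and discernibility leave only finitely many ambiguous faults along each non-consensus trajectory.

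## I. Introduction

A consensus network that loses a link may still reach an agreement, but on a wrong value. A supervisor therefore has to detect the fault and then identify the link to be repaired. In a large network it is desirable to do both by measuring few agents.

Rahimian and Preciado [1] locate link failures from jumps in the output derivatives, assuming that the failure has an immediate effect. Battistelli and Tesi [2] describe the states from which a topology change is indiscernible. Zhang, Xia, Zhang and Shang [3] consider generic weights, and distinguish two topologies when *some* initial state separates their outputs. In that setting, detectability of all single-link failures is equivalent to their isolability.

Parlangeli and Valcher [4] ask for a guarantee at *every* non-consensus state, which is natural because the supervisor does not choose the state at which a link fails. Their notion of discernibility has recently been extended to higher-order agents [5]. For identification from a subset of the agents, [4, Proposition 11] assumes that:

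- every disconnection preserves strong connectedness and is discernible from the measured agents;
- the original and the faulty networks are observable from these agents;
- distinct faulty networks have no common eigenvalue other than $1$.

Under the last assumption, identification needs no more sensors than detection. One may hope that this remains true, perhaps with a few more sensors, whenever the full state identifies the edge.

This paper shows that almost every agent may have to be measured. To our knowledge, no lower bound separating the two tasks in the setting of [4] was available. The bounds apply to any algorithm, even one that knows the fault time and the state at that time and has noise-free measurements over an infinite horizon.

The paper is organized as follows. Section II sets up the problem. Section III relaxes the spectral assumption, and then removes it for all but finitely many faults. Section IV shows that the first relaxation is optimal, by means of a network that needs one sensor for detection and $N-2$ for identification. Section V obtains the bound $(1-\varepsilon)N$ with unit weights. Section VI gives an example with 7 agents.

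**Notation.** We write $[k,n]=\{k,\dots,n\}$. The canonical vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\langle\cdot\rangle$ denotes linear span. The spectrum of $M$ is $\sigma(M)$. The edge $(r,h)$ goes from its *tail* $r$ to its *head* $h$. For a nonempty $S\subseteq[1,N]$, the matrix $C_S$ selects the entries indexed by $S$. Standard facts on observability and minimal realizations can be found in [6].

## II. Problem setup

Consider a strongly connected digraph on $[1,N]$, $N>2$, in which the edge $(r,h)$ has weight $w_{hr}>0$. Its Laplacian is given by $(L\mathbf x)_h=\sum_r w_{hr}(x_h-x_r)$, and the agents evolve as

$$\mathbf x(t+1)=A\mathbf x(t),\qquad A=I-\kappa L,\qquad 0<\kappa<1/\max_i[L]_{ii}.$$

An edge $e=(r,h)$ is *admissible* if its removal preserves strong connectedness. As in [4], only admissible edges fail. After the disconnection of $e$, the matrices become

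$$L_e=L-w_{hr}\mathbf e_h(\mathbf e_h-\mathbf e_r)^\top,\qquad A_e=I-\kappa L_e. \tag{1}$$

Both $A$ and $A_e$ are irreducible stochastic matrices with positive diagonal. Their eigenvalue $1$ is simple, and all their other eigenvalues have modulus less than $1$.

**Definition 1.** A set $S$ of agents is *discerning* if $(A,C_S)$ and all pairs $(A_e,C_S)$ are observable and, for every admissible $e$,

$$C_SA^t\mathbf x=C_SA_e^t\bar{\mathbf x}\ \ \forall t\ge0\quad\Longrightarrow\quad \mathbf x\in\langle\mathbf 1\rangle .$$

It is *identifying* if, for all admissible $e\ne f$,

$$C_SA_e^t\mathbf x=C_SA_f^t\mathbf x\ \ \forall t\ge0\quad\Longrightarrow\quad \mathbf x\in\langle\mathbf 1\rangle .$$

The network is *identifiable* if $[1,N]$ is identifying.

The first notion combines Definition 1 and Assumption 3 of [4]. The second is necessary for any identification scheme that works at all non-consensus states. Neither depends on $\kappa$, and both implications extend to complex states by taking real and imaginary parts.

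We shall use the following fact. Suppose that two observable pairs $(B,C)$ and $(B',C)$ generate the same output from $\mathbf x$ and $\mathbf x'$. This output satisfies the recurrence given by the greatest common divisor $g$ of the two characteristic polynomials. By observability,

$$g(B)\mathbf x=g(B')\mathbf x'=0. \tag{2}$$

**Lemma 1.** *Suppose that, for an agent $s$ and all admissible edges $e\neq f$:*

*(a) no eigenvector of $L$ or $L_e$ vanishes at $s$;*

*(b) $\sigma(L)\cap\sigma(L_e)=\{0\}$;*

*(c) $\sigma(L_e)\cap\sigma(L_f)=\{0\}$ whenever $e$ and $f$ have the same head.*

*Then $\{s\}$ is discerning and the network is identifiable.*

*Proof.* This is essentially [4, Propositions 8 and 9]. Condition (a) is the PBH observability test, and (b) with (2) shows that $\{s\}$ is discerning.

Suppose that $\mathbf x(t)=A_e^t\mathbf x=A_f^t\mathbf x$ for all $t$. If the heads coincide, (c) and (2) give $\mathbf x\in\langle\mathbf 1\rangle$. Otherwise $(A_e-A)\mathbf x(t)=(A_f-A)\mathbf x(t)$ is a multiple of two different canonical vectors, hence zero. Then $\mathbf x(t)$ is also a trajectory of $A$, and again $\mathbf x\in\langle\mathbf 1\rangle$. ∎

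## III. Conditions that ensure identification

### A. Identification at every fault time

We say that two faulty networks *share $c$ eigenvalues* if their characteristic polynomials have a greatest common divisor of degree $c+1$. Thus multiplicities are counted and the unit eigenvalue is not. The assumption in [4] is $c=0$.

**Proposition 2.** *If the network is identifiable and any two faulty networks share at most one eigenvalue, then every discerning set is identifying.*

*Proof.* Suppose that $e\ne f$ give the same output from $\mathbf x$. If no eigenvalue is shared, (2) gives $\mathbf x\in\langle\mathbf 1\rangle$. If $\mu$ is shared, it gives

$$\mathbf x=a\mathbf 1+\mathbf v=a'\mathbf 1+\mathbf v',\qquad A_e\mathbf v=\mu\mathbf v,\quad A_f\mathbf v'=\mu\mathbf v'.$$

The two outputs have the same limit, so $a=a'$ and $\mathbf v=\mathbf v'$. The state trajectories therefore coincide, and identifiability gives $\mathbf x\in\langle\mathbf 1\rangle$. ∎

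Without spectral information we have the following upper bound.

**Proposition 3.** *Let the network be identifiable. Suppose that every agent outside $S$ has at least two out-neighbours in $S$, and that the vectors $C_SL\mathbf e_s$, $s\notin S$, are pairwise linearly independent. Then $S$ is identifying. In particular, if all edges are admissible, any $N-1$ agents form an identifying set.*

*Proof.* Suppose that $e\neq f$, with heads $h$ and $i$, give the same output from $\mathbf x\notin\langle\mathbf 1\rangle$. The difference $\Delta(t)=A_e^t\mathbf x-A_f^t\mathbf x$ is not identically zero, and

$$\Delta(0)=0,\qquad C_S\Delta(t)=0,\qquad \Delta(t+1)-A\Delta(t)\in\langle\mathbf e_h,\mathbf e_i\rangle .$$

Its first nonzero value is supported on $\{h,i\}\setminus S$. If this support is one agent, say $h$, then $h$ has no out-neighbour in $S$ except possibly $i$. If it consists of two agents, then $C_SL\mathbf e_h$ and $C_SL\mathbf e_i$ are dependent. Both cases are excluded. ∎

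### B. Identification at all but finitely many fault times

A *fault* is a pair $(e,\tau)$, meaning that $A_e$ replaces $A$ from time $\tau\ge0$ on. In the next result both the edge and the time are unknown.

**Proposition 4.** *Let the network be identifiable and let $S$ be discerning. Suppose that $A$ is nonsingular and that no quotient of two distinct eigenvalues of $A$ is a root of unity, as is the case for all but countably many $\kappa$. Then, for each $\mathbf x(0)\notin\langle\mathbf 1\rangle$, only finitely many pairs of distinct faults produce the same output.*

*Proof.* Write $C=C_S$. Suppose that $(e,\tau)$ and $(f,\tau+k)$, $k\ge0$, produce the same output. Then the outputs of $A$ and $A_e$ from $A^\tau\mathbf x(0)\notin\langle\mathbf 1\rangle$ agree for $k+1$ steps. Since $S$ is discerning, the Cayley–Hamilton theorem gives $k<2N$. We may therefore fix $e=(r,h)$, $f=(j,i)$ and $k$.

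Let $\mathcal U$ be the subspace of states from which $(e,0)$ and $(f,k)$ give the same output. Assume that $A^\tau\mathbf x(0)\in\mathcal U$ for infinitely many $\tau$. By the Skolem–Mahler–Lech theorem [7], a complex linear recurrence sequence with nonzero characteristic roots, no two of which have a root of unity as quotient, either has finitely many zeros or vanishes identically. Applying this to the equations of $\mathcal U$ gives $A^\tau\mathbf x(0)\in\mathcal U$ for all $\tau$. Hence the complexification of $\mathcal U$ contains an eigenvector $\mathbf v$ of $A$ with eigenvalue $\mu\notin\{0,1\}$.

By (1), $(A_e-\mu I)\mathbf v=\gamma_e\mathbf e_h$ and $(A_f-\mu I)\mathbf v=\gamma_f\mathbf e_i$. Here $\gamma_e,\gamma_f\ne0$, because $S$ is discerning. Apply the filter $\mathbf y(t)\mapsto\mathbf y(t+1)-\mu\mathbf y(t)$ to the common output from $\mathbf v$. Taking transforms yields

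$$\gamma_e\,z^kC(zI-A_e)^{-1}\mathbf e_h=\mu^k\gamma_f\,C(zI-A_f)^{-1}\mathbf e_i .$$

By Lemma 10 in the Appendix, $k=0$ and $h=i$. In particular $e\neq f$, since the faults are distinct.

The difference of the two trajectories from $\mathbf v$ now satisfies $\Delta(0)=0$ and $\Delta(t+1)=A\Delta(t)+u(t)\mathbf e_h$, for a scalar sequence $u$. Since $C(zI-A)^{-1}\mathbf e_h\neq0$ and $C\Delta\equiv0$, we get $u\equiv0$. The trajectories coincide, which contradicts identifiability. ∎

## IV. A network in which $N-2$ agents must be measured

We now show that Proposition 2 fails if two shared eigenvalues are allowed. Moreover, eliminating the exceptions in Proposition 4 can require almost all the agents.

**Proposition 5.** *For every $N\ge5$ there are positive weights on the complete digraph such that:*

*i) every single agent is discerning, and the network is identifiable;*

*ii) any two faulty networks share at most two eigenvalues;*

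*iii) there are a state $\mathbf x^*\notin\langle\mathbf 1\rangle$ and a sequence $\boldsymbol\xi(t)$ such that*

$$A_{(N,h)}^t\mathbf x^*-\boldsymbol\xi(t)\in\langle\mathbf e_h\rangle\qquad\text{for all }h\in[1,N-1],\ t\ge0;$$

*iv) the smallest identifying sets have exactly $N-2$ elements.*

Thus $N-1$ different faults look identical everywhere except at their own heads.

*Proof.* **Step 1: the weights.** Put $n=N-1$. All sums below run over $[1,n]$. Choose distinct $p_1,\dots,p_n\in(0,1/3]$ with sum $1$, and set

$$d_s=\sqrt{1/p_s-1}\ge\sqrt2,\qquad \varphi=\Big(\sum_s p_sd_s\Big)^{-1},\qquad c_s=\varphi p_s(d_s^2-1)>0 .$$

The quantity

$$\sum_s\frac{c_s}{\alpha-1/d_s}=\sum_s\varphi p_sd_s\,\frac{d_s-1/d_s}{\alpha-1/d_s}$$

is at least $1$ for $\alpha=\min d_s$ and at most $1$ for $\alpha=\max d_s$. Fix $\alpha\ge\sqrt2$ at which it equals $1$, and put

$$g_s=\alpha-1/d_s,\qquad b_s=c_s/g_s,\qquad g_N=0 .$$

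Then $\sum_s b_s=1$. Let $K>0$ be transcendental over $\mathbb F=\mathbb Q(d_1,\dots,d_n,\alpha)$. The weights are

$$w_{sr}=(K+g_s)b_r\quad(r\le n,\ s\ne r),\qquad w_{sN}=d_s+1/d_s\quad(s\le n).$$

On $\mathbb R^N/\langle\mathbf 1\rangle$ use the coordinates $y_s=x_s-x_N$, $s\le n$, with the convention $y_N=0$. We have $(L\mathbf x)_N=-K\mathbf b^\top\mathbf y$, and $L$ induces the matrix

$$(K+\alpha)I+M,\qquad M=\operatorname{diag}(d_1,\dots,d_n)-\mathbf g\mathbf b^\top ,$$

where $\mathbf g=(g_1,\dots,g_n)^\top$. Disconnecting $(N,h)$ replaces $d_h$ by $-1/d_h$ in the diagonal term. Call the resulting matrix $M_h$.

Such rank-one modifications of diagonal matrices are classical [8]. The eigenvalues of $M$ are the zeros of

$$F(\lambda)=1-\sum_s\frac{c_s}{d_s-\lambda}.$$

They are simple: one lies below all the $d_s$, and one lies in each gap between them. Right and left eigenvectors are given by

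$$y_s=\frac{g_s}{d_s-\lambda},\qquad u_s=\frac{b_s}{d_s-\lambda},\qquad \mathbf b^\top\mathbf y=\mathbf u^\top\mathbf g=1. \tag{3}$$

The same holds for $M_h$ with its modified diagonal, and we call the corresponding function $F_h$. In either case $\mathbf y$ lifts to a Laplacian eigenvector, with eigenvalue $K+\alpha+\lambda$ and entries

$$v_s=y_s-\frac{K}{K+\alpha+\lambda},\qquad s\in[1,N]. \tag{4}$$

**Step 2: the ambiguous state.** Direct substitution gives

$$F(\pm1)=1-\varphi\sum_sp_s(d_s\pm1)=\mp\varphi,\qquad F_h(\lambda)=F(\lambda)+\frac{\varphi m_h}{1+m_h\lambda-\lambda^2}, \tag{5}$$

where $m_h=d_h-1/d_h$. Hence $F_h(\pm1)=0$ for every $h$.

Let $y_s^\pm=g_s/(d_s\mp1)$, so that $\mathbf b^\top\mathbf y^\pm=1\pm\varphi$. By (3), the eigenvectors of $M_h$ for $\pm1$ are $\mathbf y^\pm\mp(\varphi/b_h)\mathbf e_h$. By (4), they lift to

$$\boldsymbol\xi^\pm\mp(\varphi/b_h)\mathbf e_h,$$

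with $\boldsymbol\xi^\pm$ independent of $h$. The sum of the two lifts is $\mathbf x^*=\boldsymbol\xi^++\boldsymbol\xi^-$. It is not a consensus state, since $\mathbf y^++\mathbf y^-$ has positive entries. With $\mu_\pm=1-\kappa(K+\alpha\pm1)$,

$$A_{(N,h)}^t\mathbf x^*=\mu_+^t\boldsymbol\xi^++\mu_-^t\boldsymbol\xi^-+(\mu_-^t-\mu_+^t)\frac{\varphi}{b_h}\mathbf e_h .$$

This proves iii).

**Step 3: the original network against a faulty one.** The function $F$ decreases on $(-\infty,\min d_s)$, and $F(0)=\varphi\sum_s p_s/d_s>0$. Thus every eigenvalue $\lambda$ of $M$ is positive.

The entries $y_1,\dots,y_n$ in (3) are nonzero. They are also distinct, because $y_r=y_h$ with $r\ne h$ would give $\lambda=d_r+d_h-\alpha d_rd_h\le0$.

The entries of $\mathbf u$ are nonzero, and so is their sum. Indeed, if $\sum_s u_s=0$, then $\mathbf u^\top\mathbf g=1$ gives $\sum_s u_s/d_s=-1$. Consequently

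$$\lambda=\sum_s\frac{u_s(d_s-\lambda)}{d_s}=\sum_s\frac{b_s}{d_s}<1 .$$

But then all the $u_s$ are positive, a contradiction.

For an edge $e=(r,h)$, let $\tilde{\mathbf e}_h$ be the image of $\mathbf e_h$ in the quotient. It equals $\mathbf e_h$ if $h\le n$ and $-\mathbf 1$ if $h=N$. Define $\mathbf a_e$ by $\mathbf a_e^\top\mathbf y=y_h-y_r$. The disconnection replaces the characteristic polynomial $\chi$ of $M$ by

$$\chi_e=\chi+w_{hr}q_e,\qquad q_e(\lambda)=\mathbf a_e^\top\operatorname{adj}(\lambda I-M)\,\tilde{\mathbf e}_h\in\mathbb F[\lambda].$$

The polynomial $q_e$ is monic, since $\mathbf a_e^\top\tilde{\mathbf e}_h=1$. At a zero of $\chi$, the adjugate is a nonzero multiple of $\mathbf y\mathbf u^\top$, so $q_e$ does not vanish there. Hence $\chi$ and $q_e$ are coprime, which gives condition (b) of Lemma 1.

If $r\le n$, then $\chi_e=\chi+(K+g_h)b_rq_e$ has degree one in $K$, with coprime coefficients in $\mathbb F[\lambda]$. By Gauss's lemma, it is irreducible over $\mathbb F(K)$.

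**Step 4: observability from every agent $s$.** Consider first $L$ and $L_{(N,h)}$. In (4), both $y_s$ and $\lambda$ are algebraic over $\mathbb F$. Therefore $v_s=0$ forces $y_s=1$ and $\lambda=-\alpha$. This is impossible, because the eigenvalues of $M$ are positive and the smallest eigenvalue of $M_h$ is $-1$.

Now let $e$ have tail $r\le n$. Row $s$ of $L_e$ defines a nonzero functional on the quotient. Its unobservable subspace is a proper invariant subspace defined over $\mathbb F(K)$, and is zero by irreducibility. An eigenvector of $L_e$ with $v_s=0$ is annihilated by this row. It therefore lies in $\langle\mathbf 1\rangle$, a contradiction. Thus (a) holds for every $s$.

**Step 5: two faulty networks.** Let $h\ne i$. A common eigenvalue of $M_h$ and $M_i$ is a pole of neither $F_h$ nor $F_i$. By (5), it satisfies $(m_h-m_i)(1-\lambda^2)=0$. These networks therefore share exactly two eigenvalues.

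Suppose next that $e=(r,h)$ with $r\le n$, that $f=(j,i)$, and that $\chi_e$ and $\chi_f$ have a common zero. Irreducibility gives $\chi_e=\chi_f$, so $w_{hr}=w_{ij}$ and $q_e=q_f$. Since $K$ is transcendental, the first equality gives $j\le n$ and $g_h=g_i$, hence $h=i$. The second, evaluated at a zero of $\chi$, gives $y_r=y_j$, hence $r=j$. This proves ii) and condition (c). Lemma 1 now gives i).

**Step 6: the number of sensors.** By iii), an identifying set omits at most one agent of $[1,n]$. Conversely, the vectors $(w_{s1})_{s\in[2,n]}$ and $(w_{sN})_{s\in[2,n]}$ are independent, because $K$ is transcendental and $g_2\ne g_3$. By Proposition 3, $[2,n]$ is identifying. ∎

**Remark 6.** This network satisfies all hypotheses of [4, Proposition 8]. With any single measured agent, it satisfies all those of [4, Proposition 11] except the spectral one. If $A$ is nonsingular, the ambiguous fault can be placed at any time $\tau$, by taking $\mathbf x(0)=A^{-\tau}\mathbf x^*$.

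Choosing the sensors after the fault does not help. Let $h$ be uniform on $[1,N-1]$, and let the supervisor adaptively read the complete records of $p$ agents. Until it reads agent $h$, it sees only entries of $\boldsymbol\xi$. Its probability of naming the correct edge is therefore at most $(p+1)/(N-1)$.

## V. Networks with unit weights

The weights in Section IV are finely tuned. Almost the same lower bound can be forced by the topology alone. The networks below also contain non-admissible edges which, as always, do not fail.

**Proposition 7.** *For every $\varepsilon>0$ there are arbitrarily large identifiable networks with unit weights in which one agent is discerning, while every identifying set has at least $(1-\varepsilon)N$ elements. Their degrees are bounded in terms of $\varepsilon$.*

We build many groups of $k$ agents with a common out-neighbour, and force $k-1$ sensors in each group. Throughout this section $k\ge4$, and

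$$D=8k,\qquad \zeta=1-\lambda,\qquad \omega=e^{2\pi\mathrm i/3},\qquad \lambda_*=1-\omega .$$

### A. Blocks

A *block* is an acyclic digraph with unit weights, a unique source (the *input*) and a unique sink (the *output*). All nodes other than the input are *inner*, and $d_s$ now denotes the in-degree of $s$. The *values* of the nodes are the rational functions defined by

$$T_{\rm in}=1,\qquad (d_s-\lambda)T_s=\sum_{(r,s)}T_r .$$

The *gain* is $G=T_{\rm out}=P/Q$, where

$$Q=\prod_{s\text{ inner}}(d_s-\lambda),\qquad P=\sum_{\pi}\ \prod_{s\notin\pi}(d_s-\lambda), \tag{6}$$

and $\pi$ ranges over the input-output paths. Both $P$ and $Q$ multiply under series connection.

*Closing* a block means identifying its input with its output. We only close blocks with no edge from input to output. An edge of the closed network is admissible exactly when its tail has another outgoing edge and its head has another incoming edge. We use the same term for such edges in any block. Removing one of them leaves a block.

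A block is *sound* if its in-degrees are at most $D$ and $P$ vanishes at no integer in $[1,D]$, both in the block itself and after the removal of any one admissible edge. A series connection of sound blocks is sound.

**Lemma 8.** *Consider a sound block.*

*i) Its closure satisfies (a) of Lemma 1 at the output. With or without a fault, the Laplacian eigenvalues are the points where the gain is $1$, and $P,Q\ne0$ at these points.*

*ii) Removing an admissible edge changes the gain. Removing different admissible edges with the same head gives different gains.*

*Proof.* i) Write $G=\mathbf e_{\rm out}^\top(B-\lambda I)^{-1}\mathbf b$, where $B$ is triangular with diagonal entries $d_s$. The closure has Laplacian $B-\mathbf b\mathbf e_{\rm out}^\top$, so $\det(L-\lambda I)=Q-P$. By soundness, $P$ and $Q$ are coprime, and hence no zero of $Q$ is an eigenvalue of $L$. An eigenvector vanishing at the output would be an eigenvector of $B$, so none exists. The same argument applies after a fault.

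ii) By coprimality, this realization of $G$ is minimal. The inner values $T_s$ are therefore linearly independent. They are also strictly proper, so all nodes have distinct values. For $e=(r,h)$, the faulty gain satisfies

$$G_e-G=\frac{T_h-T_r}{d_h-1-\lambda}\,U_h. \tag{7}$$

Here $U_h$ is the sum, over the paths from $h$ to the output, of the product of $1/(d_s-\lambda)$ over the nodes following $h$. Since $U_h(0)>0$, the claim follows. ∎

### B. The module

We use three components.

- A *comb of order $d\ge2$* is a path $u_0\to\dots\to u_{2d-2}$ with input $u_0$, together with an output that receives edges from $u_0,u_2,\dots,u_{2d-2}$. It has $P=\sum_{j=0}^{d-1}\zeta^{2j}$. An admissible removal deletes a nonconstant term, so the comb is sound if $d\le D$. The comb of order 3 has gain zero at $\lambda_*$.
- A *barrier* is a comb of order 3, followed in series by two combs of each order in $[2,D]$. Even after one admissible removal, it has inner nodes of every in-degree in $[1,D]$.
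- A *bank* starts with a path $u_0\to u_1\to u_2$, with input $u_0$. Each of $k$ *twins* $t_1,\dots,t_k$ receives edges from these three nodes. A node $c$ receives edges from all the twins, a node $a$ from $c$ and $u_0$, and the output from $a$. A bank has $k+5$ inner nodes.

Fix $m\ge1$. A *module* is the series connection of:

1. a comb of order 3 and a path with $D+1$ inner nodes, the first $D$ of which are called *null nodes*;
2. a barrier;
3. a path, called the *chain*;
4. a barrier;
5. $m$ banks;
6. a path with two inner nodes.

We complete the module with *side edges*. In describing them, all values are evaluated at $\lambda_*$. The null nodes and the outputs of the barriers have value zero.

*Side edges into the chain.* Set

$$\delta_j=5k+3j,\qquad \rho_j=2(k-\lambda_*)(\delta_j-1-\lambda_*)\in\mathbb Z[\omega],\qquad j\in[1,k].$$

Suppose that a chain node has value $T$. The next node has value $-\omega T$ if it receives a side edge from a null node, and $-\omega(T+1)$ if it receives one from the module's input. Since $-\omega$ has order six, compositions of these two maps include the translations by all sixth roots of unity. They can therefore take any element of $\mathbb Z[\omega]$ to any other.

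Choose the chain so that it contains nodes $r_j^\pm$ with values $\pm\rho_j$, for all $j$. Let each $r_j^\pm$ be followed by a chain node that receives no side edge. Such a node multiplies the value by $\omega^2$. The chain depends only on $k$.

*Side edges into the banks.* In every bank, the twin $t_j$ receives edges from $r_j^+$, from $r_j^-$ and from $\delta_j-5$ null nodes. Its in-degree becomes $\delta_j\le D$.

*The last side edge.* The first inner node of part 6 receives an edge from the module's input.

**Lemma 9.** *The module is sound, and its gain at $\lambda_*$ is $-1$. In each bank there are admissible edges $f_1,\dots,f_k$, with heads $t_1,\dots,t_k$, such that removing $f_j$ makes the gain at $\lambda_*$ equal to $1$. The vector of values at $\lambda_*$ then has the form $\boldsymbol\xi+\eta\,\mathbf e_{t_j}$, where $\boldsymbol\xi$ and $\eta\ne0$ do not depend on $j$.*

*Proof.* We first compute values at $\lambda_*$. If an intact bank has input value $T$, the in-neighbours of $t_j$ sum to $T(1+\omega^2+\omega^4)+\rho_j-\rho_j=0$. The twins have value zero and the output has value $-T$. Part 6 maps $T$ to $-(T+1)$. The first bank has input value zero, so the gain is $-1$.

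Now remove $(r_j^\pm,t_j)$ in one bank. The value of $t_j$ becomes $\mp2(k-\lambda_*)$, which is independent of $j$, and the output of that bank has value $\pm2$. Choose the sign, depending only on the bank, so that the last bank has output value $-2$. This defines $f_j$ and gives gain $1$.

It remains to prove soundness. The admissible edges are the side edges, the admissible edges of the combs, the edges into the twins, and the edges $(u_0,a)$ of the banks. Remove at most one of them, and let $\lambda\in[1,D]$ be an integer.

A path that uses a side edge misses all inner nodes of a barrier, so its term in (6) vanishes. The sum of the other terms factors over the components. Each path component contributes $1$ and each comb contributes a positive number. A bank contributes

$$\zeta^2(k-\lambda)\prod_j(\delta'_j-\lambda)+\sum_jp_j\prod_{l\ne j}(\delta'_l-\lambda). \tag{8}$$

In an intact bank, $\delta'_j=\delta_j$ and $p_j=p:=1+\zeta+\zeta^2>0$. Removing an edge into $t_j$ lowers $\delta'_j$ by one and deletes at most one term of $p_j$. Removing $(u_0,a)$ deletes the first summand of (8).

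The $\delta'_j$ are always distinct. If $\lambda=\delta'_j$, then (8) is a nonzero multiple of $p_j$, and $p_j\ne0$ because $\zeta\le-2$. Otherwise, dividing (8) by $\prod_j(\delta'_j-\lambda)$ gives

$$\zeta^2(k-\lambda)+\sum_j\frac{p_j}{\delta'_j-\lambda}. \tag{9}$$

There are three cases.

- *The edge $(u_0,a)$ is present and $\lambda\le k$.* The first term is nonnegative, and the denominators lie between $4k$ and $8k$. At least $k-1$ of the $p_j$ equal $p$, and the remaining one is at least $-p$. So (9) is at least $p(k-3)/(8k)>0$.
- *The edge $(u_0,a)$ is present and $\lambda>k$.* We have $|p_j|\le2\zeta^2$ and $|k-\lambda||\delta'_j-\lambda|\ge\delta'_j-k-1>2k$. Each term of the sum has modulus less than $\zeta^2|k-\lambda|/k$, so the first term dominates.
- *The edge $(u_0,a)$ is removed.* We need $\sum_j1/(\delta_j-\lambda)\ne0$. The denominators are nonzero consecutive terms of an arithmetic progression with difference 3. Let $\nu$ be their largest 2-adic valuation. If two of them had valuation $\nu$, their indices would differ by a multiple of $2^{\nu+1}$, and the term $2^\nu$ places after the first would have a larger valuation. So exactly one has valuation $\nu$, and the sum is nonzero. (This is Kürschák's classical argument for harmonic sums.) ∎

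### C. Proof of Proposition 7

Connect in series $q$ modules, $n_1$ combs of order 2 and a path with $3n_2$ inner nodes, and close the resulting sound block. Here $q\ge3$ is odd and $n_1,n_2\ge2$. If $G$ is the gain of a module, the total gain is

$$G^q\theta^{n_1}\zeta^{-3n_2},\qquad \theta=\frac{1+\zeta^2}{\zeta^2(1+\zeta)} .$$

Condition (a) holds by Lemma 8. To obtain (b) and (c), we must exclude common nonzero eigenvalues of two versions of the network that differ at a single head. This head belongs to a module or to one of the $n_1$ combs. Let $G'$ and $G''$ be the two gains of that component.

At a common eigenvalue, all factors of both total gains are finite and nonzero, so $G'(\lambda)=G''(\lambda)$. By Lemma 8 ii), there are only finitely many such triples $(G',G'',\lambda)$. Let $E$ be their number, which depends only on $k$ and $m$.

*Eigenvalues with $\zeta^3\ne1$.* For a given triple, $\lambda$ can be a common eigenvalue only if

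$$\gamma\,\theta^{n_1}\zeta^{-3n_2}=1,$$

where $\gamma$ does not depend on $n_1,n_2$. If $|\zeta|=|\theta|=1$, then $\operatorname{Re}\zeta^2=\operatorname{Re}\zeta$, which forces $\zeta^3=1$. So one of these two moduli differs from $1$. Each triple therefore excludes at most $E+1$ of the $(E+1)^2$ pairs $(n_1,n_2)\in[2,E+2]^2$. Choose a pair that is not excluded.

*Eigenvalues with $\zeta^3=1$.* By conjugation, it suffices to consider $\lambda_*$. Since $\theta(\lambda_*)=1$ and $q$ is odd, the intact total gain is $-1$. Thus $\lambda_*\notin\sigma(L)$, and (b) holds.

If $\lambda_*$ were an eigenvalue for two different faults $(r,h)$ and $(j,h)$, then (7) would give $T_r=T_j\ne T_h$ at $\lambda_*$. A node with two admissible incoming edges is a twin or the output of a comb of order at least 3. Every such node has value zero, and no two of its in-neighbours have the same nonzero value. This proves (c). By Lemma 1, one agent is discerning and the network is identifiable.

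*The ambiguous states.* Fix a bank. By Lemma 9, removing $f_j$ makes the total gain at $\lambda_*$ equal to $1$. The values then form an eigenvector of $L_{f_j}$. After scaling, this eigenvector is $\boldsymbol\xi+\mathbf e_{t_j}$, with $\boldsymbol\xi$ independent of $j$.

Its imaginary part is $\mathbf x=\operatorname{Im}\boldsymbol\xi$, which is not a consensus state because $\lambda_*$ is not real. With $\mu=1-\kappa\lambda_*$,

$$A_{f_j}^t\mathbf x=\operatorname{Im}(\mu^t\boldsymbol\xi)+\operatorname{Im}(\mu^t)\,\mathbf e_{t_j}.$$

An identifying set therefore omits at most one twin in each bank, and has at least $qm(k-1)$ elements. On the other hand,

$$N\le q\big(m(k+5)+C_k\big)+6(E+2),$$

where $C_k$ depends only on $k$. Taking first $k$, then $m$, and then $q$ sufficiently large makes the ratio at least $1-\varepsilon$. The degrees are bounded in terms of $k$ and $m$. ∎

## VI. An illustrative example

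Consider the cycle $1\to2\to\dots\to7\to1$ with the chords $(1,4)$ and $(4,7)$, all of unit weight. The chords are its only admissible edges. The network is the closure of a path with one inner node followed by two combs of order 2, so its total gain is $\theta^2/\zeta$.

A fault replaces one factor $\theta$ by $\zeta^{-3}$. These two functions agree only when $\zeta^3=1$. At such points the intact gain is $1/\zeta$, which equals $1$ only for $\lambda=0$. By Lemmas 1 and 8, agent 7 is discerning and the network is identifiable.

Let the state at the fault time be $\mathbf e_1$. The inner nodes of both combs start at zero. Since scalar transfer functions commute, the response of agent 7 to the signal of agent 1 does not depend on which chord has failed. Hence agents $1,2,3,7$ follow identical trajectories under the two faults. Agent 4 separates them after one step, when its state is $0$ under the first fault and $\kappa$ under the second.

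With $q$ combs, and $N=3q+1$, the same argument applies to any two consecutive chords. Each of $q-1$ disjoint triples of agents must then contain a sensor. So in-degrees and out-degrees at most two already allow a gap between $1$ and $(N-4)/3$ sensors.

## VII. Conclusions

We have determined how many shared eigenvalues the identification result of [4] can tolerate. In an identifiable network with at most one shared eigenvalue for each pair of faults, the sensors that ensure observability and discernibility also identify the edge. With two, the required number can rise from $1$ to $N-2$. With unit weights it can rise from $1$ to $(1-\varepsilon)N$. These are worst-case statements about the state at the fault time, and Proposition 4 limits how often such states occur along a trajectory.

For identifiable networks whose edges are all admissible and $N\ge5$, the largest required number of sensors is either $N-2$ or $N-1$. We have not decided between these two values. Undirected networks, in which both directions of a link fail together, are not covered by our constructions.

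## Appendix: A technical lemma

**Lemma 10.** *Let $S$ be discerning and $C=C_S$. Let $e$ and $f$ be admissible edges, possibly equal, with heads $h$ and $i$. Put $H_e=C(zI-A_e)^{-1}\mathbf e_h$ and $H_f=C(zI-A_f)^{-1}\mathbf e_i$. If $z^kH_e=\gamma H_f$ for an integer $k\ge0$ and a constant $\gamma\ne0$, then $k=0$ and $h=i$.*

*Proof.* Put $R=(zI-A)^{-1}$ and $R_e=(zI-A_e)^{-1}$. By (1), $(R_e-R)\mathbf x$ is a rational multiple of $R\mathbf e_h$ for every $\mathbf x$, and similarly for $f$. The hypothesis thus makes the nonzero vectors $CR\mathbf e_h$ and $CR\mathbf e_i$ rational multiples of one polynomial vector $\boldsymbol\nu(z)$. We take its entries to have no common zero. Define

$$\mathcal X=\big\{\mathbf x\in\mathbb C^N:\ CR\mathbf x\in\mathbb C(z)\boldsymbol\nu+\mathbb C[z]^{|S|}\big\}.$$

This subspace is unchanged if $R$ is replaced by $R_e$. It is $A$-invariant, since $CRA\mathbf x=zCR\mathbf x-C\mathbf x$. It contains $\mathbf e_h$ and $\mathbf e_i$, so it is also invariant under $A_e$ and $A_f$.

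Let $\mathbf v\in\mathcal X$ be an eigenvector of $A$ or $A_e$, with eigenvalue $\mu$. Then $C\mathbf v/(z-\mu)$ differs from a rational multiple of $\boldsymbol\nu$ by a polynomial vector. Taking residues gives $C\mathbf v\in\langle\boldsymbol\nu(\mu)\rangle$, and $C\mathbf v\ne0$ by observability. Eigenvectors of $A$ and $A_e$ in $\mathcal X$ with the same eigenvalue can therefore be scaled to give the same output. Since $S$ is discerning, the restrictions of $A$ and $A_e$ to $\mathcal X$ have no common eigenvalue other than $1$.

Let $\mathcal K\subseteq\mathcal X$ be the reachable subspace of $(A,\mathbf e_h)$, which is also that of $(A_e,\mathbf e_h)$. It contains $\mathbf 1$, because $A^t\mathbf e_h$ converges to a positive multiple of $\mathbf 1$. The matrices $A$ and $A_e$ induce the same map on $\mathcal X/\mathcal K$, and this map does not have the eigenvalue $1$. Hence $\mathcal K=\mathcal X$. The same argument applies to $f$ and $\mathbf e_i$.

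Let $\psi,\psi_e,\psi_f$ be the characteristic polynomials of $A,A_e,A_f$ on $\mathcal X$. The rank-one update formulas give the polynomial identities

$$\psi_eH_e=\psi\,CR\mathbf e_h,\qquad \psi_fH_f=\psi\,CR\mathbf e_i .$$

The realization of $H_f$ on $\mathcal X$ is minimal, so $\psi_f$ is the least common denominator of its entries. By hypothesis $\psi_eH_f$ is polynomial. Thus $\psi_f$ divides $\psi_e$, and the two are equal because they have the same degree.

It follows that $z^kCR\mathbf e_h=\gamma CR\mathbf e_i$. Comparing coefficients and using observability gives $A^k\mathbf e_h=\gamma\mathbf e_i$. For $k\ge1$ the left side has at least two positive entries, since $A$ is nonnegative and irreducible with positive diagonal. Therefore $k=0$ and $h=i$. ∎
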